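# On Sharp Error Bounds for Deep ReLU Networks with Sparse Layers and Few Different Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Goebbels proved the sharpness of an error bound of Shen, Yang, and Zhang for fully connected ReLU networks, and he proposed to study sparse layers and the number of different weights next. Both restrictions are treated here. Consider networks of width $N$ and depth $L$ in which each neuron has at most $k$ inputs and the non-zero weights and biases take at most $p$ values, where $2\le k\le N\le k^L$ and $p\le NkL$. If the four parameters are enlarged by a factor depending only on $d$, then each continuous function $f$ on $[0,1]^d$ can be uniformly approximated with an error of at most $(d+1)\,\omega(f,\Lambda^{-1/d})$, where $\omega$ is the modulus of continuity and
$$\Lambda=NkL\log_2(2Np/k)+pL\log_2 k .$$
This order is best possible if $L$ is polynomially bounded in $k$, if $L$ is polynomially bounded in $N$ and $p=O(Nk)$, if $p=O(k\log N)$, or if $N$ is bounded. In all other cases, $\Lambda$ can be improved at most by a factor of order $1+\log L/\log k$. The lower bound rests on an estimate of the pseudo-dimension in terms of the number of paths rather than the number of neurons.

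**Keywords** Neural Networks · Sparse Layers · Weight Sharing · Sharpness of Error Bounds · Counterexamples · VC Dimension

**Mathematics Subject Classification (2010)** 41A25 · 41A46 · 68T05

## 1 Introduction

The approximation error of a neural network is the distance between a given function and the set of all functions that the network can realize. For deep networks, it is usually estimated in terms of width and depth. These two numbers describe a network well if its layers are fully connected and its weights are unrelated. In many architectures, however, a neuron sees only a few neurons of the preceding layer, and the same weight is used many times. This paper is about the price of these two restrictions.

Throughout, $\log$ is the logarithm to base 2, and $\|\cdot\|_\infty$ is the sup-norm on $[0,1]^d$. The modulus of continuity of $f\in C([0,1]^d)$ is
$$\omega(f,\delta):=\max\{|f(\mathbf x)-f(\mathbf y)|:\mathbf x,\mathbf y\in[0,1]^d,\ \|\mathbf x-\mathbf y\|_2\le\delta\}.$$
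With $\sigma(u):=\max\{0,u\}$ applied to each component, a ReLU network with $L$ hidden layers computes
$$\mathbf y_0:=\mathbf x,\qquad \mathbf y_j:=\sigma(\mathbf W_j\mathbf y_{j-1}+\mathbf b_j)\quad(1\le j\le L),\qquad \Phi(\mathbf x):=\mathbf W_{L+1}\mathbf y_L+\mathbf b_{L+1}\in\mathbb R. \tag{1}$$
Its depth is $L$, its width is the largest size of a hidden layer, and its *fan-in* is the largest number of non-zero entries in a row of a weight matrix.

Shen, Yang, and Zhang [15] showed that width $O(N)$ and depth $O(L)$ suffice for
$$\|f-\Phi\|_\infty\le C\,\omega\big(f,(N^2L^2\log N)^{-1/d}\big),\qquad N\ge2. \tag{2}$$
Goebbels [5] constructed single counterexamples for which the rate in (2) cannot be improved to little-o, provided that $N$ is bounded, $L$ is bounded, or $N$ grows like a power of $L$. He observed that the logarithm favors bounded depth over bounded width, and he suggested looking at the number of different weights and at sparsely connected layers. The results below show that both quantities decide whether the logarithm occurs at all. In the ranges where sharpness is proved, it turns into the logarithm of the fan-in for sparse layers with arbitrary weights. At bounded depth, it turns into the logarithm of the number of different weights.

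Lower bounds in this field come from estimates of the VC dimension or the pseudo-dimension. For $W$ weights and $U$ neurons, Bartlett, Harvey, Liaw, and Mehrabian [2] proved the bounds $O(WL\log U)$ and $O(WU)$, cf. also [6]. For fan-in $k$ and width $N$, the first one gives $O(NkL^2\log(NL))$, which is too large for the present purpose. It is improved here to $O(NkL^2\log(kL))$ for $N\le k^L$. Paths are also counted in [2, Section 3], where they bound the number of breakpoints of a function of one variable. The difficulty is to obtain such a bound when all weights vary at once.

Several related restrictions have been studied. Zhang, Lu, and Zhao [19] obtained the rate $L^{-1/d}$ for Lipschitz functions by repeating one block of fixed size. This corresponds to bounded width and a bounded number of different weights. Zhang [18] considered coefficients that depend affinely on few parameters, using a pseudo-dimension estimate that counts all activation patterns of the hidden neurons. Ou and Bölcskei [14] estimated covering numbers for bounded or quantized weights, also under a bound on the total number of connections. Nagler [13] extended (2) to higher smoothness with bounded weights. In what follows, the values of the weights are arbitrary real numbers that may depend on $f$.

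The next section states the direct estimate and its sharpness. The proofs are given in Sections 3 and 4.

## 2 Sharpness Result

Let $\nu=(N,L,k,p)\in\mathbb N^4$ with $2\le k\le N$. Let $V_\nu$ be the set of functions (1) with width at most $N$, depth at most $L$, and fan-in at most $k$, whose non-zero weights and biases take at most $p$ different values. The connections, the values, and their positions can be chosen freely. The error of best approximation is
$$E_\nu(f):=\inf\{\|f-\Phi\|_\infty:\Phi\in V_\nu\}.$$
The quadruple $\nu$ is called *admissible* if also $N\le k^L$ and $p\le NkL$. These conditions are no real restriction: at most $k^L$ neurons of a layer can influence the output, and there are at most $3NkL$ non-zero coefficients. Put
$$\begin{aligned}
\Lambda(\nu)&:=NkL\log(2Np/k)+pL\log k,\\
\Lambda^*(\nu)&:=NkL\log(2Np/k)+pL\min\{N,\log(kL)\}.
\end{aligned}$$
Then
$$\Lambda(\nu)\le\Lambda^*(\nu)\le\Big(1+\frac{\log L}{\log k}\Big)\Lambda(\nu). \tag{3}$$
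For $c\in\mathbb N$, the quadruple $c\nu=(cN,cL,ck,cp)$ satisfies $\Lambda^*(\nu)\le\Lambda^*(c\nu)\le C_c\Lambda^*(\nu)$, where $C_c$ depends only on $c$.

**Theorem 1** *There is a constant $C_d\in\mathbb N$, depending only on $d$, such that for each admissible $\nu$ and each $f\in C([0,1]^d)$*
$$E_{C_d\nu}(f)\le(d+1)\,\omega\big(f,\Lambda(\nu)^{-1/d}\big).$$

An abstract modulus of continuity is a continuous, increasing, subadditive function $\omega$ on $[0,\infty)$ that vanishes only at zero. It satisfies
$$\omega(t\delta)\le(1+t)\,\omega(\delta),\qquad t,\delta>0. \tag{4}$$

**Theorem 2** *Let $\omega$ be an abstract modulus of continuity.*

*(a) There is a constant $c_d>0$, depending only on $d$, such that for each $\nu$*
$$\sup\{E_\nu(f):\omega(f,\delta)\le\omega(\delta)\text{ for all }\delta>0\}\ge c_d\,\omega\big(\Lambda^*(\nu)^{-1/d}\big).$$

*(b) If $\lim_{\delta\to0+}\omega(\delta)/\delta=\infty$, there is one function $f_\omega\in C([0,1]^d)$ with $\omega(f_\omega,\delta)\le11\,\omega(\delta)$ such that*
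$$E_{c\nu_n}(f_\omega)\ne o\Big(\omega\big(\Lambda^*(\nu_n)^{-1/d}\big)\Big)\qquad(n\to\infty)$$
*for every $c\in\mathbb N$ and every sequence $(\nu_n)$ with $\Lambda^*(\nu_n)\to\infty$ and $\Lambda^*(\nu_{n+1})=O(\Lambda^*(\nu_n))$.*

Unlike in [5], the counterexample does not depend on how the parameters are coupled.

**Corollary 1** *Let $A\ge1$. The bound of Theorem 1 is sharp, i.e., Theorem 2 holds with $\Lambda$ in place of $\Lambda^*$ and with $c_d$ also depending on $A$, for quadruples that satisfy one of the conditions*

*(i) $L\le k^A$,  (ii) $L\le N^A$ and $p\le ANk$,  (iii) $p\le Ak\log N$,  (iv) $N\le A$.*

*Proof* By (4), it suffices to show $\Lambda^*\le(A+1)^2\Lambda$. In case (i), this follows from (3). In case (iv), one has $pLN\le ApL\log k$. If $p<k$, then $pLN\le NkL\le\Lambda$. If $p\ge k$, then $\Lambda\ge NkL\log N$, so that $pL\log(kL)\le A(A+1)\Lambda$ in case (ii) and $pLN\le A\Lambda$ in case (iii). □

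Some special cases for admissible quadruples are listed below. The first row recovers the results of [5,15].

| Networks | Order of $\Lambda$ | Proved to be sharp |
|---|---|---|
| fully connected, arbitrary weights | $N^2L^2\log N$ | if $L\le N^A$ or $N\le A$ |
| fan-in $k$, arbitrary weights | $NkL^2\log k$ | if $L\le k^A$ or $N\le A$ |
| fan-in $k$, bounded $p$ | $NkL\log(2N/k)$ | always |
| fully connected, bounded depth | $N^2\log(2p)$ | always |
| bounded width | $pL$ | always |

For example, if $k=L$ and $N=L^L$ in the second row, then the estimate of [2] exceeds the true order of $\Lambda$ by a factor of order $\log N/\log\log N$.

## 3 Proof of Theorem 1

The construction uses bit extraction as in [2,3,15,17]. Depending on $\nu$, the bits are stored in the positions of the values, in the choice of the connections, or in the digits of the values. Storing information in connections goes back to Lupanov's circuit synthesis [11].

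Fix an admissible $\nu$. In this section, constants in $O$-terms depend only on $d$. A computation is called *feasible* if it can be carried out with width $O(N)$, depth $O(L)$, fan-in $O(k)$, and $O(p)$ different coefficients. Linear neurons may be used, because the identity $u=\sigma(u)-\sigma(-u)$ removes them at the cost of doubling $N$, $k$, and $p$. In particular, $O(N)$ numbers can be forwarded through all layers. A bounded number of feasible computations can be executed in parallel or in succession.

Let $r:=\lfloor\log k\rfloor$ and $B:=2^r$. Then $2\le B\le k\le B^2$, so that $N\le B^{2L}$ and $NkL\le B^{5L}$. Among the three pairs
$$\begin{aligned}
&\text{(I)}&&P=NkL,&&b=\lfloor\log(2p)\rfloor,\\
&\text{(II)}&&P=NkL,&&b=\lfloor\log(2N/k)\rfloor,\\
&\text{(III)}&&P=p,&&b=rL,
\end{aligned}$$
choose one with the largest product $Pb$. Since $u\le2\lfloor u\rfloor$ for $u\ge1$, one obtains
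$$\Lambda(\nu)\le6Pb,\qquad P\le B^{5L},\qquad 1\le b<2^b\le B^{6L}. \tag{5}$$
Put $\gamma:=6(d+1)3^d$, $P':=\gamma P$, and $N':=\gamma N$. Fix an integer $t=O(L)$ with $B^t>\gamma B^{11L}$. Then $B^t$ exceeds both $P'b$ and $2^b$. The symbol $\rho$ denotes one sufficiently large weight, which has to exceed finitely many bounds that appear below.

The integers $0,1,\dots,N'$ cannot be used as biases, since there may be too many of them. They are computed instead. The first layer contains $B$ neurons with value one, and the second layer adds them up to $0,\dots,B-1$. If the integers below $B^s$ are available, the next layer obtains those below $B^{s+1}$ as $Bu+v$ with $v<B$. Only numbers up to $N'$ are formed, and $O(L)$ layers suffice. These constant neurons are forwarded to all later layers. Whenever a running index occurs in a formula below, it is read from one of them.

**Lemma 1** *Let $0<\eta\le1$. There is a feasible computation of $\lfloor z\rfloor$ that is correct for all $z\in[0,B^t)$ with $z-\lfloor z\rfloor\le1-\eta$. In particular, division of integers in $[0,B^t)$ by a fixed positive integer, with remainder, is feasible.*

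*Proof* The function $H(u):=\sigma(\rho u+1)-\sigma(\rho u)$ equals one for $u\ge0$ and zero for $u\le-1/\rho$. Start with $u_1:=B^{1-t}z\in[0,B)$ and compute, for $s=1,\dots,t$,
$$a_s:=\sum_{j=1}^{B-1}H(u_s-j),\qquad u_{s+1}:=B(u_s-a_s). \tag{6}$$
Inductively, $u_s\in[0,B)$ and $B^{t-s}u_s-z$ is an integer. Hence $u_s$ lies in no interval $(j-\eta B^{s-t},j)$ with $j\in\mathbb N$. For $\rho\ge B^t/\eta$, this gives $a_s=\lfloor u_s\rfloor$. Thus $a_1,\dots,a_t$ are the digits of $\lfloor z\rfloor$ to base $B$, and Horner's scheme assembles them. Each stage needs $O(1)$ layers and fan-in $O(k)$, and all stages use the same $O(1)$ coefficients. To divide an integer $i$ by $n$, take $z=i/n$ and $\eta=1/n$. □

**Lemma 2** *Let $T_0,\dots,T_{P'-1}$ be integers in $[0,2^b)$. Then the computation of $S(q):=\sum_{i<q}T_i$ for $q\in\{0,\dots,P'\}$ is feasible.*

*Proof* Extend the table by zeros to length $N'kL$, and write $T_{a,s,j}:=T_{akL+sk+j}$ for $0\le a<N'$, $0\le s<L$, and $0\le j<k$. By Lemma 1, compute $q=a_0kL+h$ with $0\le h<kL$. The $N'$ sums
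$$Z_a(h):=\sum_{(s,j):\ sk+j<h}T_{a,s,j}$$
are accumulated in parallel in $L$ stages. In stage $s$, a counter holds $h_s=h-sk$. It is updated with the bias $-k$. The stage contains the at most $2N$ neurons
$$g_{j,\mu}:=\sigma\big(\mu-\rho\,\sigma(j+1-h_s)\big),\qquad0\le j<k,\quad1\le\mu\le2N/k .$$
For $\rho\ge N$, the value of $g_{j,\mu}$ is $\mu$ if $sk+j<h$, and zero otherwise. For each $j$ with $T_{a,s,j}\ne0$, the accumulator for $Z_a$ receives one connection:

- In cases (I) and (III), it is connected to $g_{j,1}$ with weight $T_{a,s,j}$. There are fewer than $2^b\le2p$ such values in case (I) and at most $P'=\gamma p$ in case (III).
- In case (II), it is connected to $g_{j,\mu}$ with $\mu=T_{a,s,j}<2N/k$ and weight one.

Including its own previous value, an accumulator has at most $k+1$ inputs. A second copy of this construction, started with the constant $kL$ instead of $h$, computes the totals $Z_a(kL)$. For $\rho\ge P'2^b$,
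$$S(q)=\sum_{a=0}^{N'-1}\Big[\sigma\big(Z_a(h)-\rho|a-a_0|\big)+\sigma\big(Z_a(kL)-\rho\,\sigma(a+1-a_0)\big)\Big],$$
where $|u|=\sigma(u)+\sigma(-u)$. Indeed, the first term can be non-zero only for $a=a_0$, and the second only for $a<a_0$. The terms are added in a tree with fan-in $k$. Its depth is $O(L)$ because $N\le k^L$. □

**Lemma 3** *Let $\xi_0,\dots,\xi_{P'b-1}\in\{0,1\}$. Then the computation of $\sum_{j<i}\xi_j$ for $i\in\{0,\dots,P'b-1\}$ is feasible.*

*Proof* Compute $i=qb+v$ with $0\le v<b$. Split the sequence into $P'$ blocks of length $b$. Lemma 2, applied to the numbers of ones in the blocks, yields $\sum_{j<qb}\xi_j$. Applied to the table
$$\alpha_q:=\sum_{j=0}^{b-1}\xi_{qb+j}2^{b-1-j},$$
it yields $\alpha_q=S(q+1)-S(q)$. It remains to count the ones among the first $v$ bits of this block.

Run (6) on the integer $z=2^{rt-b}\alpha_q<B^t$. The digits $a_s$ list the bits of the block in groups of $r$, followed by zeros. For $0\le\iota<r$, let $\beta_\iota(a)$ be the bit of a digit $a$ at position $\iota$, counted from the left. Then
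$$\beta_\iota(a_s)=\sum_{j=1}^{B-1}\big(\beta_\iota(j)-\beta_\iota(j-1)\big)H(u_s-j),$$
with coefficients in $\{0,\pm1\}$. Using a counter $v_s=v-(s-1)r$, stage $s$ adds
$$\sum_{\iota=0}^{r-1}\sigma\big(\beta_\iota(a_s)-\sigma(\iota+1-v_s)\big)$$
to the result. This counts exactly the ones at positions $(s-1)r+\iota<v$. □

*Proof (of Theorem 1)* Let $K:=\lceil\Lambda(\nu)^{1/d}\rceil$ and $w:=\omega(f,1/K)$. If $w=0$, then $f$ is constant and nothing has to be shown. Otherwise put
$$G(\mathbf j):=\Big\lfloor\frac{f(\mathbf j/K)-f(\mathbf 0)}{w}\Big\rfloor,\qquad\mathbf j\in\{0,\dots,K\}^d .$$
Values at neighboring grid points differ by at most one, so any two values differ by at most $dK$. As in [15], the rows of the grid are lined up with gaps between them:
$$i(\mathbf j):=j_1+(d+1)\sum_{n=2}^d(K+1)^{n-1}j_n .$$
By (5), $i(\mathbf j)<(d+1)(K+1)^d\le(d+1)3^d\Lambda(\nu)\le P'b$. The end of one row and the start of the next are more than $dK$ positions apart. Hence there is an integer sequence $(y_i)$ with $y_0=0$, $y_{i(\mathbf j)}=G(\mathbf j)$, and $|y_{i+1}-y_i|\le1$. Applying Lemma 3 to its positive and to its negative increments shows that $\mathbf j\mapsto G(\mathbf j)$ is feasible.

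The jumps of the floor function are handled by the median technique of [10], with $2d+1$ copies as in [8,13]. For $s=0,\dots,2d$, apply Lemma 1 with $\eta=1/(2d+1)$ to the numbers $Kx_n+s\eta$, $1\le n\le d$. Feed the results into the network for $G$, and call its output $G_s(\mathbf x)$.

For each coordinate, at most one $s$ violates the hypothesis of Lemma 1. Therefore at least $d+1$ copies work with a grid point $\mathbf j$ such that $|x_n-j_n/K|\le1/K$ for all $n$. For these copies,
$$|f(\mathbf x)-f(\mathbf 0)-wG_s(\mathbf x)|\le dw+w .$$
The same inequality then holds for the median of $G_0(\mathbf x),\dots,G_{2d}(\mathbf x)$. The median is computed by $O(1)$ comparisons with weights $\pm1$. The output neuron adds the two coefficients $w$ and $f(\mathbf 0)$. Since $w\le\omega(f,\Lambda(\nu)^{-1/d})$, the theorem follows. □

## 4 Proof of Theorem 2

For a set $V$ of real-valued functions, let $\Pi_V(m)$ be the largest number of vectors
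$$\big(\mathbf 1[\Phi(\mathbf x_i)>t_i]\big)_{i=1}^m,\qquad\Phi\in V, \tag{7}$$
that can be obtained for fixed points $\mathbf x_i$ and thresholds $t_i\in\mathbb R$. The pseudo-dimension of $V$ is the largest $m$ with $\Pi_V(m)=2^m$. The following elementary inequalities will be used for $m\ge p$:
$$\sum_{j\le p}\binom mj\le\Big(\frac{em}p\Big)^p\le2^{m/2+2p}. \tag{8}$$

The main estimate is proved for more general networks than (1). A *parametric network* is a finite directed acyclic graph consisting of input nodes and units. One unit is the output, and it can be reached from all other units. A unit computes an affine combination of its predecessors, or $\sigma$ of such a combination, or the maximum of its predecessors. In the last case, all predecessors are units. Every weight and bias is a fixed affine function of a vector $\theta\in\mathbb R^p$, so coefficients may be constant or shared. Paths are always directed paths that consist of units. A single unit counts as a path.

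**Theorem 3** *Let $V$ be the set of functions realized by a parametric network with $p\ge1$ parameters. Suppose that at most $\Gamma$ paths end in the output and that each path has at most $\ell$ units. Then*
$$\Pi_V(m)\le\Big(\frac{em}{p}\Big)^p\big(\Gamma(2\ell)^\ell\big)^{21p},\qquad m\ge p .$$
*In particular, the pseudo-dimension of $V$ is at most $46\,p\,(\log\Gamma+\ell\log(2\ell))$.*

For $U\ge2$ units, one has $\Gamma\le U^\ell$ and $\ell\le U$, so this contains the bound $O(p\ell\log U)$ of [2].

The proof uses a theorem of Milnor [12]: the common zero set of any number of real polynomials of degree at most $\ell$ in $p$ variables has at most $\ell(2\ell-1)^{p-1}$ connected components. Passing to general position and counting such components is Warren's method [16], cf. [9]. The additional idea is to repeat this reduction in every layer, so that no more than $p$ units and their ancestors have to be followed at a time.

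*Proof* Put $\kappa:=2\ell$.

*Step 1: Reduction of the fan-in.* This step is a tree merging argument, cf. [7]. Let $\Gamma(v)$ be the number of paths ending in a unit $v$, and let $\ell(v)$ be the largest number of units on such a path. Then $\Gamma(v)=1+\sum_u\Gamma(u)$, where $u$ runs over the units that are predecessors of $v$. The positive integers
$$n_u:=\big\lceil\log_\kappa\big(\Gamma(v)/\Gamma(u)\big)\big\rceil$$
satisfy $\sum_u\kappa^{-n_u}<1$. By Kraft's theorem on prefix codes, there is a tree with root $v$ and at most $\kappa$ children per vertex, in which each $u$ is a leaf at distance $n_u$ from the root.

Replace the edges from the units $u$ to $v$ by this tree. Its new vertices are maximum units if $v$ is one, and summation units otherwise. The original weights are placed on the edges at the leaves. The bias and the edges from input nodes stay at $v$. Doing this for every $v$ does not change $V$, and afterwards each unit has at most $\kappa$ units as predecessors.

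The *level* of a unit is the largest number of units on a path ending in it in the new network. Since $n_u\le1+\log_\kappa\Gamma(v)-\log_\kappa\Gamma(u)$, induction shows that an original unit $v$ has level at most $\log_\kappa\Gamma(v)+\ell(v)$. The level $\lambda\ge1$ of the output therefore satisfies
$$\kappa^\lambda\le\Gamma\kappa^\ell. \tag{9}$$

*Step 2: General position.* Fix $\mathbf x_i$ and $t_i$. For each vector (7), choose one $\theta$ that realizes it. After a slight increase of the thresholds, these finitely many parameters realize the same vectors, and none of the differences $\Phi(\mathbf x_i)-t_i$ vanishes for them.

Take $m$ disjoint copies of the network. Fix the input of the $i$th copy to $\mathbf x_i$, and append a top unit that computes $\max\{0,\Phi(\mathbf x_i)-t_i\}$. Every unit $v$ now outputs the maximum of at most $\kappa$ expressions, indexed by $a$, that are affine in the outputs of its predecessors. Add a separate constant $\varepsilon_{v,a}$ to each expression. In the perturbed network, denote the resulting values by $h_{v,a}(\theta)$. They are locally Lipschitz continuous in $(\theta,\varepsilon)$. The *state* of $v$ is the set
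$$I_v(\theta):=\{a:h_{v,a}(\theta)=\max\nolimits_{a'}h_{v,a'}(\theta)\}.$$
For almost every $\varepsilon$,
$$\sum_v\big(|I_v(\theta)|-1\big)\le p\qquad\text{for all }\theta\in\mathbb R^p. \tag{10}$$

To see this, suppose that (10) fails at some $\theta$. Select $p+1$ pairs $(v,a)$ with $a\in I_v(\theta)$ and $a\ne a_v:=\min I_v(\theta)$. The equation $h_{v,a}=h_{v,a_v}$ expresses $\varepsilon_{v,a}$ through $\theta$, $\varepsilon_{v,a_v}$, and the perturbations at lower levels. By substitution in the order of the levels, the $p+1$ selected components become locally Lipschitz functions of $\theta$ and the other components. If $\varepsilon$ has $J$ components, it thus lies in the image of one of finitely many locally Lipschitz maps $\mathbb R^{J-1}\to\mathbb R^J$. These images are null sets.

Fix an $\varepsilon$ that satisfies (10) and is so small that, at the chosen parameters, the states of the top units still determine the vectors (7).

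For a set $S$ of units, let $\overline S$ consist of all units from which $S$ can be reached, including $S$ itself. Let $T(S)$ be the number of different state vectors $(I_v(\theta))_{v\in\overline S}$ as $\theta$ ranges over $\mathbb R^p$, with $T(\emptyset)=1$. It suffices to estimate $T$ for the set of top units.

*Step 3: Reduction to $p$ units.* It is claimed that for every $S$
$$T(S)\le(3\kappa)^p\sum_{Z\subseteq S,\ |Z|\le p}T(Z). \tag{11}$$
Let $s=(s_v)_{v\in\overline S}$ be a state vector that occurs. Among all $\theta$ with $I_v(\theta)\supseteq s_v$ for every $v\in\overline S$, choose one that maximizes $\sum_{v\in\overline S}|I_v(\theta)|$. Call its state vector $s^*$. By (10), a given $s^*$ arises from at most
$$\prod_v\big(2^{|s_v^*|}-1\big)\le\prod_v3^{|s^*_v|-1}\le3^p$$
vectors $s$. It remains to count the vectors $s^*$.

Again by (10), at most $p$ units have $|s_v^*|>1$. Choose $Z\subseteq S$ with $|Z|\le p$ such that all of them belong to $\overline Z$. If every unit $v\in\overline S$ is forced to output its expression with index $\min s_v^*$, the functions $h_{v,a}$ turn into polynomials $Q_{v,a}(\theta)$. Their degree is at most $\ell$, because each original unit on a path contributes at most one non-constant factor. The algebraic set
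$$Y:=\{\theta:Q_{v,a}(\theta)=Q_{v,a'}(\theta)\text{ for all }v\in\overline Z\text{ and }a,a'\in s_v^*\}$$
depends only on $Z$ and on the restriction of $s^*$ to $\overline Z$.

Let $\Omega$ be the non-empty set of parameters whose state vector on $\overline S$ is $s^*$. If all proper ancestors of $v$ are in the states given by $s^*$, then $h_{v,a}=Q_{v,a}$. Induction on the level therefore gives
$$\Omega=Y\cap\{\theta:Q_{v,a}(\theta)>Q_{v,a'}(\theta)\text{ for all }v\in\overline S,\ a\in s_v^*,\ a'\notin s_v^*\}.$$
Thus $\Omega$ is relatively open in $Y$. It is also closed. At a limit point $\theta$ of $\Omega$, continuity yields $I_v(\theta)\supseteq s_v^*\supseteq s_v$, and the maximality of $s^*$ forces $I_v(\theta)=s_v^*$ for all $v\in\overline S$.

Hence $\Omega$ contains a connected component of $Y$. Different vectors $s^*$ have disjoint sets $\Omega$. By Milnor's theorem, at most $\kappa^p$ of them share the same $Z$ and the same restriction to $\overline Z$. This proves (11).

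*Step 4: Induction on the level.* Let $\tau_j$ be the maximum of $T(Z)$ over all sets $Z$ of at most $p$ units of level at most $j$. Then $\tau_0=1$. Given such a set $Z$, let $S$ be the set of units that are predecessors of its members. It has at most $\kappa p$ elements, all of level at most $j-1$, and $\overline Z=Z\cup\overline S$.

The states of the units in $Z$ are described by their smallest elements and, by (10), at most $p$ further pairs $(v,a)$. By (8), this leaves at most $\kappa^p(e\kappa)^p$ possibilities. With (11) and (8), one obtains
$$T(Z)\le(e\kappa^2)^p\,T(S)\le(e\kappa^2)^p(3\kappa)^p(e\kappa)^p\,\tau_{j-1}\le\kappa^{9p}\,\tau_{j-1},$$
because $3e^2<2^5\le\kappa^5$. Therefore $\tau_j\le\kappa^{9pj}$.

The $m$ top units have level $\lambda+1$. One more application of (11) bounds the number of vectors (7) by
$$(3\kappa)^p\Big(\frac{em}p\Big)^p\kappa^{9p(\lambda+1)}\le\Big(\frac{em}p\Big)^p\kappa^{21p\lambda}.$$
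The first assertion now follows from (9). If $\Pi_V(m)=2^m$ and $m\ge p$, then (8) gives $m\le4p+42p\log(\Gamma\kappa^\ell)$. This proves the second assertion. □

For $R\ge5$, let $U_R$ be the union of all sets $V_\nu$ with $\Lambda^*(\nu)\le R$. The number 5 is the smallest value of $\Lambda^*$.

**Lemma 4** *There is a constant $C_1\ge1$, depending only on $d$, such that $\Pi_{U_R}(m)<2^m$ for all $m>C_1R$.*

*Proof* Fix $\nu$. A *scheme* specifies the depth and assigns to each weight and bias either zero or one of the symbols $\theta_1,\dots,\theta_p$, with at most $k$ symbols in each row of a weight matrix. Smaller layers are filled up with zero neurons. A row of length $N$ can be labeled in at most
$$\sum_{j\le k}\binom Njp^j\le\sum_{j\le k}\binom{Np}j\le\Big(\frac{eNp}k\Big)^k$$
ways. Below, $C$ denotes constants that depend only on $d$. The number of schemes is at most
$$L\,(p+1)^{(d+1)N}\big[(p+1)(eNp/k)^k\big]^{NL}\le2^{CNkL\log(2Np/k)} .$$

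After removing neurons that cannot reach the output, each scheme is a parametric network with $\ell=L+1$ and $\Gamma=k^{L+1}$. For $m\ge p$, Theorem 3 shows that it yields at most $(em/p)^p\,2^{CpL\log(kL)}$ vectors (7).

A second estimate is obtained as in [6]. For a fixed point $\mathbf x_i$, there are at most $2^{NL}$ ways to replace each activation function by zero or by the identity. For each of them, the inputs of the hidden neurons and the difference $\Phi(\mathbf x_i)-t_i$ are at most $NL+1$ polynomials in $\theta$ of degree at most $L+1$. The vector (7) is determined by which of these at most $m4^{NL}$ polynomials are positive. For $M\ge p$ polynomials of degree at most $D$ in $p$ variables, there are at most $2(2eMD/p)^p$ such patterns [1, Theorem 8.3]. Hence a scheme yields at most $(em/p)^p\,2^{CpLN}$ vectors.

Together with (8), these estimates give
$$\log\Pi_{V_\nu}(m)\le m/2+2p+C\Lambda^*(\nu),\qquad m\ge p .$$
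If $\Lambda^*(\nu)\le R$, each component of $\nu$ is at most $R$. So $U_R$ is a union of at most $R^4$ sets, and $\log\Pi_{U_R}(m)\le m/2+CR$ for $m\ge R$. □

*Proof (of Theorem 2)* Let $K=K(R)$ be the least integer with $K^d>C_1R$. Then $K=O(R^{1/d})$. Divide $[0,1]^d$ into $K^d$ congruent cubes with centers $\mathbf x_i$.

Let $g\in C([0,1]^d)$ be arbitrary. By Lemma 4 with thresholds $t_i=g(\mathbf x_i)$, there are signs $s_i\in\{-1,1\}$ such that every $\Phi\in U_R$ satisfies $s_i(\Phi(\mathbf x_i)-g(\mathbf x_i))\le0$ for some $i$. On the $i$th cube, define $h$ as $2Ks_i$ times the distance to the boundary of that cube. Then $h(\mathbf x_i)=s_i$, $\|h\|_\infty=1$, and
$$\omega(h,\delta)\le2\min\{1,K\delta\},\qquad\inf_{\Phi\in U_R}\|g+ah-\Phi\|_\infty\ge a\quad(a>0). \tag{12}$$
By (4) and monotonicity,
$$\omega(1/K)\min\{1,K\delta\}\le2\,\omega(\delta). \tag{13}$$
Part (a) follows with $R=\Lambda^*(\nu)$, $g=0$, and $f=\omega(1/K)h/4$.

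Part (b) is proved with a gliding hump, as are the resonance principles in [4,5]. Because $g$ in (12) is arbitrary, no subadditivity of the error functionals is needed. Since $\omega(\delta)\to0$ and $\omega(\delta)/\delta\to\infty$ for $\delta\to0+$, one can choose $R_1<R_2<\dots$, tending to infinity, such that $K_j:=K(R_j)$ and $a_j:=\omega(1/K_j)$ satisfy
$$a_{j+1}\le a_j/4,\qquad a_{j+1}K_{j+1}\ge2a_jK_j .$$
Choose $h_j$ successively by (12) for $R=R_j$ and $g=\sum_{i<j}a_ih_i$, and put $f_\omega:=\sum_{j\ge1}a_jh_j$.

Fix $\delta>0$. The terms with $K_j\delta\le1$ contribute at most $8\omega(\delta)$ to $\omega(f_\omega,\delta)$. This follows from (12), (13), and the geometric growth of $a_jK_j$. The remaining terms contribute at most $\frac83\omega(\delta)$, by the geometric decay of $a_j$. Thus $\omega(f_\omega,\delta)\le11\,\omega(\delta)$. Moreover,
$$\inf_{\Phi\in U_{R_j}}\|f_\omega-\Phi\|_\infty\ge a_j-\sum_{i>j}a_i\ge\tfrac23\,\omega(1/K_j). \tag{14}$$

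Now let $c$ and $(\nu_n)$ be as in the theorem. For large $j$, let $n_j$ be the largest index with $\Lambda^*(c\nu_{n_j})\le R_j$. Then $n_j\to\infty$, $V_{c\nu_{n_j}}\subseteq U_{R_j}$, and
$$R_j<\Lambda^*(c\nu_{n_j+1})=O\big(\Lambda^*(\nu_{n_j})\big).$$
By (14) and (4), $E_{c\nu_{n_j}}(f_\omega)$ is at least a fixed positive multiple of $\omega(\Lambda^*(\nu_{n_j})^{-1/d})$. □

## 5 Conclusions

The two terms of $\Lambda$ have different origins. The first measures the information in the connections and in the positions of the values. The second measures the digits that can be read from the values themselves. Only the second term can grow quadratically with the depth.

This explains the comparison of bounded depth and bounded width in [5]. At bounded depth, $N^\epsilon$ different weights, for any fixed $\epsilon>0$, already give the full rate (2), whereas a bounded number of them loses the logarithm. At bounded width, the full rate requires a number of different weights proportional to $L$. Sparse layers do not help in the worst case. For admissible parameters with $L\le k^A$, a budget of $W=NkL$ arbitrary weights yields exactly the order $WL\log k$ for $\Lambda$.

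Convolutional layers are sparse layers with repeated weights, so the lower bounds apply to them. By Theorem 3, the lower bounds also persist, with $\log(kL)$ in place of the minimum in $\Lambda^*$, if neurons may be replaced by max-pooling units with at most $k$ inputs. Theorem 1 is not claimed for a prescribed convolutional architecture, since its connections and the positions of its values depend on $f$.

Outside the ranges of Corollary 1, the gap (3) is not closed here. For fully connected networks with arbitrary weights, it is the known gap for $\log L\gg\log N\gg1$, see [2,13]. In the proof of Theorem 3, the depth enters the logarithm only through the degree in Milnor's bound. Whether this contribution can be removed remains open.
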